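# The gain margin of a linear solver: optimal rates for quadratics from well-conditioned inversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a quadratic function with condition number $\kappa$ can be minimized, in exact arithmetic, with a solver that inverts only positive definite matrices of condition number at most $\kappa_{\mathrm m}$. The algorithms considered invert $s$ matrices and then iterate. They may use arbitrary constant matrices as coefficients, and they use the Hessian and each available inverse once per new matrix and once per iteration. Their optimal rate is given by an explicit recursion, in which each inversion divides the effective condition number by about $(1+\sqrt{\kappa_{\mathrm m}})^2$. A preconditioned heavy-ball method attains it. The matching lower bound holds for linear time-varying iterations in every dimension $d\ge 2^{s+1}-1$, and for all deterministic iterations when the dimension is large relative to the number of steps. For $\kappa>\kappa_{\mathrm m}$, one inversion already improves on the rate that Wu, Chen, Jovanović, and Georgiou identify as the best possible with such a solver. The proof treats the range of the solver as a second gain margin. It also gives lower bounds for algorithms that reuse or multiply their matrices.

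## 1 Introduction

Polyak's heavy-ball method [2] minimizes a quadratic function with condition number $\kappa$ at the rate $\rho_{\min}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Its optimality can be read off Tannenbaum's solution of the gain margin problem [3], as shown in [1], [4]. Wu, Chen, Jovanović, and Georgiou [1] go on to study implicit algorithms, which apply $(I+\delta Q)^{-1}$ to the gradient, where $Q$ is the Hessian. If the available solver is reliable only up to condition number $\kappa_{\mathrm m}$, they obtain the rate

$$
\rho_{\mathrm m}=\max\left\{0,\ \frac{\sqrt{\kappa/\kappa_{\mathrm m}}-1}{\sqrt{\kappa/\kappa_{\mathrm m}}+1}\right\}.
$$

They state in [1, Section 5.2] that no algorithm implemented with such a solver is faster. Their argument covers time-invariant schemes with a single shifted inverse. We ask what the true limit is.

There is much more that an algorithm could do. It could invert a submatrix of $Q$, an augmented matrix, or a matrix assembled from earlier inverses. Indeed, it is known in numerical linear algebra that repeated shifting and preconditioning removes a factor of roughly $\kappa_{\mathrm m}$ from the condition number at each stage. This idea underlies Rump's inversion method [5], the inverse Cholesky factorization of Ogita and Oishi [6], and shifted Cholesky QR [7]. Without any inversion, the scaled Newton iteration of Pan and Schreiber [8] removes a factor of about four per stage. These are upper bounds. Optimality is known for some fixed forms of iteration, such as compositions of polynomials for the polar factor [9]. We know of no earlier lower bound on the number of well-conditioned inversions needed to solve a linear system.

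We prove such a bound for any pattern of use of the stored matrices, and we show that it is exact when each is used once. It follows that $\rho_{\mathrm m}$ is optimal if an iteration applies one inverse and nothing else. With the gradient evaluation that the iteration in [1] also performs, the optimum is $\rho_{\min}\rho_{\mathrm m}$. Further inversions lower it to zero after about $\log\kappa/(2\log(1+\sqrt{\kappa_{\mathrm m}}))$ stages.

The proof resembles the degree bounds of algebraic complexity [10]. Degree alone cannot suffice, since $Q^{-1}$ has degree one. We therefore weight each pole by its position relative to the spectral interval. The Schwarz–Pick lemma then limits how much a well-conditioned inversion can change the total weight.

Section 2 sets out the model and the optimal rate, and Section 3 constructs an algorithm that attains it. Section 4 casts set-up computations as feedback systems and proves the basic inequality. Section 5 derives the lower bounds, including those for nonlinear iterations, matrix products, and unsymmetric solvers. Two longer proofs are in the appendices.

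### Notation and Preliminaries

Let $0<\mu<\ell$, $\kappa=\ell/\mu$, and $K=[\mu,\ell]$. The set of real symmetric $d\times d$ matrices with spectrum in $K$ is $\mathcal M_d$. We minimize
$$f(x)=\tfrac12x^{\mathsf T}Qx-q^{\mathsf T}x,\qquad Q\in\mathcal M_d,$$
whose minimizer is $x^\star=Q^{-1}q$. Norms are Euclidean or spectral, $\overline{\mathbb C}=\mathbb C\cup\{\infty\}$, and positive definite matrices are symmetric.

For $\kappa_{\mathrm m}>1$, put

$$
\nu=\sqrt{\kappa_{\mathrm m}},\qquad \gamma=\frac{\nu-1}{\nu+1},\qquad 
\Gamma(\rho)=\max\left\{0,\frac{\rho-\gamma}{1-\gamma\rho}\right\}.
$$

The function $\Gamma$ is nondecreasing on $[0,1]$, and

$$
\Gamma\left(\frac{k-1}{k+1}\right)=\max\left\{0,\frac{k-\nu}{k+\nu}\right\}.\tag{1}
$$

In particular, $\Gamma(\rho_{\min})=\rho_{\mathrm m}$. We use the convention $0^0=1$.

## 2 Optimization with a solver of limited range

We charge only for operations that involve $Q$. Linear operations with constant coefficients are free.

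**Definition 1.** A *routine* with *calls* $M_1,\dots,M_n$ maps an input vector $a$ to an output $b$ by

$$
y_i=M_i\Bigl(L_ia+\sum_{h<i}L_{ih}y_h\Bigr),\quad i=1,\dots,n,\qquad 
b=L_0a+\sum_{i=1}^n L_i'y_i .
$$

The coefficients are real matrices of any compatible sizes and do not depend on $Q$ or $q$. We identify a routine with the matrix of the map $a\mapsto b$.

Any expression built from constant matrices and the $M_i$ by sums and products is a routine, with one call for each occurrence of an $M_i$. The result of a call may be ignored, so the counts below are upper limits.

**Definition 2.** A *set-up with $s$ inversions* consists of $Y_0=Q$ and $Y_j=\Psi_j^{-1}$ for $j=1,\dots,s$, where $\Psi_j$ is a routine that calls $Y_i$ exactly $n_{ji}$ times, $0\le i<j$. It is *admissible* if, for every $Q\in\mathcal M_d$, each $\Psi_j$ is positive definite with condition number at most $\kappa_{\mathrm m}$. It is *single-use* if all $n_{ji}=1$.

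The matrices $\Psi_j$ may have any size. Single-use set-ups include all choices of the form $\Psi_j=L+\sum_{i<j}L_iY_iL_i'$, and hence shifts, principal submatrices, and fixed congruences. Schur complements are covered by larger counts.

**Definition 3.** A *linear algorithm with budget* $(n_0,\dots,n_s)$ produces iterates $x[t]=X_tq$, where $X_t$ is a routine that calls each $Y_i$ exactly $n_it$ times. Its *rate* is

$$
\sup_{Q\in\mathcal M_d,\ q\in\mathbb R^d}\ \limsup_{t\to\infty}\|x[t]-x^\star\|^{1/t}.
$$

A gradient evaluation is a call to $Y_0$. The definition includes time-invariant, periodic, and general time-varying schemes started at zero. They may have unlimited memory and need not treat the coordinates alike.

> *The limited-solver problem:* Find the smallest rate of a linear algorithm that has an admissible single-use set-up with $s$ inversions and the budget $(1,\dots,1)$.

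**Theorem 1.** *Let $d\ge2^{s+1}-1$. The optimal rate in the limited-solver problem is $\rho_s$, where*

$$
\rho_0=\rho_{\min},\qquad \rho_j=\rho_{j-1}\,\Gamma(\rho_{j-1}).\tag{2}
$$

*It is attained by a time-invariant algorithm with scalar coefficients.*

The upper bound is Proposition 2, and the lower bound is a case of Theorem 6.

To interpret (2), write $\rho_j=(k_j-1)/(k_j+1)$, so that $k_j^2$ is an effective condition number. By (1),

$$
k_0=\sqrt\kappa,\qquad 
k_j=\begin{cases}\dfrac{k_{j-1}+\nu/k_{j-1}}{1+\nu}&\text{if }k_{j-1}>\nu,\\[2mm] 1&\text{otherwise.}\end{cases}\tag{3}
$$

In the first case,
$$k_j^2-1=\frac{(k_{j-1}^2-1)(k_{j-1}^2-\nu^2)}{(1+\nu)^2k_{j-1}^2}.$$
Induction in both cases gives

$$
\frac{\kappa}{(1+\nu)^{2s}}\le k_s^2\le1+\frac{\kappa-1}{(1+\nu)^{2s}}.\tag{4}
$$

Now $\rho_s=0$ exactly when $k_{s-1}\le\nu$. For $\kappa_{\mathrm m}\ge2$, the least such $s$ therefore lies between $\log\kappa/(2\log(1+\nu))$ and that number plus two.

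For example, let $\kappa=10^4$ and $\kappa_{\mathrm m}=9$, so that $\rho_{\mathrm m}\approx0.942$. The optimal rates are as follows.

| $s$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\rho_s$ | 0.980 | 0.923 | 0.725 | 0.256 | 0 |

## 3 The heavy-ball method with nested inversions

Each stage inverts the shifted matrix used in [1], and then subtracts a multiple of the identity so that both ends of the spectral interval have the same image. The second step is borrowed from the scaled Newton iteration [8].

Start from $Q_0=Q$ and $[\mu_0,\ell_0]=K$. Suppose that $Q_{j-1}$ has spectrum in $[\mu_{j-1},\ell_{j-1}]$. If $\ell_{j-1}/\mu_{j-1}>\kappa_{\mathrm m}$, set

$$
\delta_j=\frac{\kappa_{\mathrm m}-1}{\ell_{j-1}-\kappa_{\mathrm m}\mu_{j-1}},\qquad 
c_j=\frac1{(1+\delta_j\mu_{j-1})(1+\delta_j\ell_{j-1})},\qquad 
Y_j=(I+\delta_jQ_{j-1})^{-1}.
$$

Otherwise set $Y_j=Q_{j-1}^{-1}$ and $c_j=0$. In both cases let $Q_j=(Y_j-c_jI)Q_{j-1}$. Let $[\mu_j,\ell_j]$ be the image of $[\mu_{j-1},\ell_{j-1}]$ under the corresponding scalar map.

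> *The nested heavy-ball method:* With $W=\prod_{j=1}^s(Y_j-c_jI)$, iterate
> $$x[t+1]=x[t]+\rho_s^2\bigl(x[t]-x[t-1]\bigr)-\frac{4}{(\sqrt{\ell_s}+\sqrt{\mu_s})^2}\,W\nabla f(x[t]).$$

**Proposition 2.** *This set-up is admissible and single-use. The iteration has budget $(1,\dots,1)$ and rate at most $\rho_s$.*

*Proof.* The choice of $\delta_j$ gives $1+\delta_j\ell_{j-1}=\kappa_{\mathrm m}(1+\delta_j\mu_{j-1})$, so the set-up is admissible. In the first case
$$Q_j=\delta_j^{-1}(I-Y_j)-c_jQ_{j-1},$$
and in the second $Q_j=I$. Hence $Q_j$ is a linear combination of $I,Y_0,\dots,Y_j$, and the set-up is single-use.

We show by induction that $\ell_j/\mu_j=k_j^2$. Only the first case needs a calculation. Drop the index on $\delta$ and $c$, and put $\beta=\sqrt c$ and $y=1+\delta\lambda$. As $\lambda$ runs over $[\mu_{j-1},\ell_{j-1}]$, the number $\beta y$ runs over $[1/\nu,\nu]$, and

$$
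\delta\lambda\Bigl(\frac1y-c\Bigr)=1+\beta^2-\beta\Bigl(\beta y+\frac1{\beta y}\Bigr).
$$

This expression has range $[\alpha_-\alpha_+,(1-\beta)^2]$, where $\alpha_-=1-\beta\nu>0$ and $\alpha_+=1-\beta/\nu$. We also have

$$
k_{j-1}=\nu\sqrt{\alpha_+/\alpha_-},\qquad 1-\beta=\frac{\alpha_-+\nu\alpha_+}{1+\nu}.
$$

Consequently,

$$
\sqrt{\ell_j/\mu_j}=\frac{1-\beta}{\sqrt{\alpha_-\alpha_+}}=\frac{\nu/k_{j-1}+k_{j-1}}{1+\nu}=k_j .
$$

Finally, $W\nabla f(x)=Q_s(x-x^\star)$. The error thus obeys Polyak's recursion for $Q_s$, whose rate is at most $\rho_s$. $\square$

## 4 The gain margin of an inversion

Fix an admissible set-up. We first write each of its matrices as a feedback loop around copies of $Q$. We then restrict $Q$ to a one-parameter family and follow the roots of the characteristic polynomials of these loops.

### 4.1 Routines as feedback systems

Assign to $Y_0$ the *order* $N_0=1$. The order of a routine is the sum of the orders of its calls. The order of $Y_j$ is that of $\Psi_j$, namely

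$$
N_j=\sum_{i<j}n_{ji}N_i .
$$

The next lemma is the usual calculus of linear fractional transformations [11].

**Lemma 3.** *Fix $Q_*\in\mathcal M_d$. Let $F$ be one of the $Y_j$, or a routine that calls them, and let $N$ be its order. There are constant matrices $A,B,C$, with $A$ of size $Nd\times Nd$, such that for all $Q\in\mathcal M_d$,*

$$
F(Q)=F(Q_*)+CE(I-AE)^{-1}B,\qquad E=I_N\otimes(Q-Q_*).\tag{5}
$$

*The determinant $\Delta_F=\det(I-AE)$ is nonzero. For a routine it is the product of the determinants of the calls. Moreover,*

$$
\Delta_{Y_0}=1,\qquad \Delta_{Y_j}=\Delta_{\Psi_j}\frac{\det\Psi_j(Q)}{\det\Psi_j(Q_*)}.\tag{6}
$$

*Proof.* Formula (5) says that $b=F(Q)a$ is determined by

$$
b=F(Q_*)a+Cw,\qquad z=Ba+Aw,\qquad w=Ez.
$$

For $Y_0$, take $A=0$ and $B=C=I$.

For a routine, substitute these equations for each call. The input of a call depends only on $a$ and on the signals $w$ of earlier calls. The resulting $A$ is block lower triangular, and its diagonal blocks are those of the calls.

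For $Y_j$, solve the first equation of $F=\Psi_j$ for $a$. This replaces $A$ by $A-BF(Q_*)^{-1}C$. Evaluating

$$
\det\begin{bmatrix}F(Q_*)&-CE\\ B&I-AE\end{bmatrix}
$$

by each of its two Schur complements gives (6). $\square$

### 4.2 Fixing the scale

Admissibility bounds the ratio of the extreme eigenvalues of $\Psi_j(Q)$ separately for each $Q$. It does not confine them to a common interval. For instance, every positive scalar has condition number one. We obtain a common interval by fixing $Q$ on a small subspace.

**Lemma 4.** *Suppose that $d>2\sum_{j=1}^sN_j$. There are $Q_*\in\mathcal M_d$, numbers $b_1,\dots,b_s>0$, and a subspace $\mathcal V$ of dimension at least $d-2\sum_{j=1}^sN_j$ with the following properties:*

1. *$Q_*v=\ell v$ for all $v\in\mathcal V$.*
2. *If $Q\in\mathcal M_d$ and the range of $Q-Q_*$ lies in $\mathcal V$, then $\|\Psi_j(Q)\|=b_j$ for all $j$.*

*Proof.* We construct matrices $Q^{(j)}$ and nested subspaces $S_j$, with nested compact sets

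$$
\mathcal C_j=\{Q\in\mathcal M_d:\ Q=Q^{(j)}\text{ on }S_j\}.
$$

Start with $Q^{(0)}=\ell I$ and $S_0=\{0\}$.

Let $Q^{(j)}$ maximize the continuous function $\|\Psi_j(Q)\|$ over $\mathcal C_{j-1}$, and call the maximum $b_j$. Choose a unit vector $a$ with $\|\Psi_j(Q^{(j)})a\|=b_j$. Apply Lemma 3 to $\Psi_j$ with base point $Q^{(j)}$. Let $S_j$ be spanned by $S_{j-1}$ and the $N_j$ blocks of $Ba$.

For $Q\in\mathcal C_j$ we have $EBa=0$, so (5) gives $\Psi_j(Q)a=\Psi_j(Q^{(j)})a$. Thus $\|\Psi_j(Q)\|\ge b_j$. Equality holds because $\mathcal C_j\subset\mathcal C_{j-1}$.

Let $P$ be the orthogonal projector onto $S_s+Q^{(s)}S_s$, and put

$$
Q_*=PQ^{(s)}P+\ell(I-P),\qquad\mathcal V=\ker P .
$$

Then $Q_*\in\mathcal M_d$, and $Q_*$ agrees with $Q^{(s)}$ on $S_s$. A symmetric matrix with range in $\mathcal V$ vanishes on $S_s$. Hence every $Q$ in the second assertion belongs to $\mathcal C_s$. $\square$

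Take a unit vector $v\in\mathcal V$ and consider the family

$$
Q_\lambda=Q_*+(\lambda-\ell)vv^{\mathsf T},\qquad\lambda\in K.\tag{7}
$$

It lies in $\mathcal M_d$. Along it, the spectrum of $\Psi_j$ stays in $[b_j/\kappa_{\mathrm m},b_j]$.

Apply Lemma 3 with base point $Q_*$. With $\mathbf v=I_N\otimes v$ and $\widehat A=\mathbf v^{\mathsf T}A\mathbf v$, formula (5) becomes

$$
F(\lambda)=F(Q_*)+(\lambda-\ell)\,C\mathbf v\bigl(I-(\lambda-\ell)\widehat A\bigr)^{-1}\mathbf v^{\mathsf T}B .
$$

The *characteristic polynomial*

$$
\chi_F(\lambda)=\Delta_F(Q_\lambda)=\det\bigl(I_N-(\lambda-\ell)\widehat A\bigr)
$$

has degree at most $N$ and no roots in $K$. The entries of $\chi_FF$ are polynomials of degree at most $N$. If $F$ is square, then for every $\zeta\in\mathbb C$,

$$
\chi_F(\lambda)\det\bigl(F(\lambda)-\zeta I\bigr)=
\det\begin{bmatrix}F(Q_*)-\zeta I&-(\lambda-\ell)C\mathbf v\\ \mathbf v^{\mathsf T}B&I-(\lambda-\ell)\widehat A\end{bmatrix}.\tag{8}
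$$

This also has degree at most $N$, because $\lambda$ occurs in only $N$ columns.

### 4.3 Two gain margins

The conformal map of the gain margin problem for $K$ is

$$
\Phi(\lambda)=\frac{\theta(\lambda)-1}{\theta(\lambda)+1},\qquad
\theta(\lambda)=\sqrt{\kappa\,\frac{\mu-\lambda}{\ell-\lambda}},\quad \operatorname{Re}\theta>0 .
$$

It takes $\overline{\mathbb C}\setminus K$ onto the unit disc, with $\Phi(0)=0$ and $\Phi(\infty)=\rho_{\min}$. Set $|\Phi|=1$ on $K$.

Let $\chi$ be a nonzero complex polynomial of degree at most $N$. List its roots as $p_1,\dots,p_N$, placing $N-\deg\chi$ of them at infinity, and define

$$
\varrho_N(\chi)=\prod_{i=1}^N|\Phi(p_i)|\in[0,1].
$$

Let $\omega$ be the harmonic measure of $\overline{\mathbb C}\setminus K$ at the point $0$. It is a probability measure on $K$. The Poisson–Jensen formula [12] gives

$$
\varrho_N(\chi)=\rho_{\min}^N\,|\chi(0)|\exp\Bigl(-\int\log|\chi|\,d\omega\Bigr).\tag{9}
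$$

For $F$ of order $N$, write $\varrho(F)=\varrho_N(\chi_F)$. By Lemma 3, $\varrho(Y_0)=\rho_{\min}$, and the value of $\varrho$ on a routine is the product of its values on the calls. It remains to control inversions.

**Lemma 5.** *For $j=1,\dots,s$, we have $\varrho(Y_j)\ge\Gamma(\varrho(\Psi_j))$.*

*Proof.* Put $F=(\kappa_{\mathrm m}/b_j)\Psi_j$, $\chi=\chi_{\Psi_j}$, and $N=N_j$. For $\lambda\in K$, the eigenvalues $y_1(\lambda),\dots,y_n(\lambda)$ of $F(\lambda)$ lie in $J=[1,\kappa_{\mathrm m}]$. If $\chi(0)=0$, then $\varrho(\Psi_j)=0$ and there is nothing to prove. Otherwise $F(0)$ is finite.

Using the principal logarithm, define

$$
g(\zeta)=\varrho_N(\chi)\,\frac{\det(\zeta I-F(0))}{(\zeta-1)^n}
\exp\Bigl(-\int\sum_{i=1}^n\log\frac{\zeta-y_i(\lambda)}{\zeta-1}\,d\omega(\lambda)\Bigr).
$$

This function is analytic on $\overline{\mathbb C}\setminus J$, and $g(\infty)=\varrho(\Psi_j)$.

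For finite $\zeta\notin J$, the polynomial $\chi\det(F-\zeta I)$ is nonzero and has degree at most $N$, by (8). Formula (9) therefore gives

$$
|g(\zeta)|=\varrho_N\bigl(\chi\det(F-\zeta I)\bigr)\le1 .
$$

By (6), $|g(0)|=\varrho(Y_j)$.

Now map $\overline{\mathbb C}\setminus J$ onto the unit disc by the analogue of $\Phi$ for $J$. The points $0$ and $\infty$ go to $0$ and $\gamma$. The Schwarz–Pick lemma yields

$$
|g(0)|\ge\frac{g(\infty)-\gamma}{1-\gamma g(\infty)},
$$

which is the claim. $\square$

Thus the interval $K$ determines the value of a gradient, and the interval $J$ determines how much an inversion can add to it. Define

$$
r_0=\rho_{\min},\qquad r_j=\Gamma\Bigl(\prod_{i<j}r_i^{\,n_{ji}}\Bigr).\tag{10}
$$

Lemma 5 and induction give

$$
\varrho(Y_j)\ge r_j,\qquad j=0,\dots,s.\tag{11}
$$

## 5 Limitation of algorithms with well-conditioned inversions

We need one more consequence of (9). Suppose that $\chi$ and $\pi$ have degree at most $N$ and that $\chi$ has no roots in $K$. Then

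$$
R=1-\lambda\pi/\chi\quad\Longrightarrow\quad
\max_K|R|\ge\exp\int\log|R|\,d\omega\ge\rho_{\min}\,\varrho_N(\chi).\tag{12}
$$

This is trivial if $\chi(0)=0$. Otherwise $\chi-\lambda\pi$ has the same nonzero value as $\chi$ at $0$, and (12) is the inequality $\varrho_{N+1}(\chi-\lambda\pi)\le1$, rewritten by (9).

### 5.1 Linear algorithms

**Theorem 6.** *Consider an admissible set-up in dimension $d>2\sum_{j=1}^sN_j$.*

1. *If a routine $X$ of size $d\times d$ calls $Y_i$ exactly $n_i$ times, then*
$$\max_{Q\in\mathcal M_d}\|I-QX\|\ge\rho_{\min}\prod_{i=0}^sr_i^{\,n_i}.$$
2. *Every linear algorithm with budget $(n_0,\dots,n_s)$ has rate at least $\prod_{i=0}^sr_i^{\,n_i}$.*

*Proof.* Along the family (7),

$$
v^{\mathsf T}(I-Q_\lambda X)v=1-\lambda\,v^{\mathsf T}X(\lambda)v .
$$

This has the form in (12), with $\chi=\prod_i\chi_{Y_i}^{n_i}$. The first assertion follows from (11).

For the second, suppose that the rate is $\rho<1$. Take $q=v$ and put $R_t(\lambda)=1-\lambda v^{\mathsf T}X_t(\lambda)v$. Since $|R_t(\lambda)|\le\ell\|x[t]-x^\star\|$, we have

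$$
\limsup_{t\to\infty}|R_t(\lambda)|^{1/t}\le\rho\qquad\text{for every }\lambda\in K.
$$

By Baire's theorem, the functions $R_t$ are uniformly bounded on some subinterval of $K$. The polynomial $\chi^tR_t$ has degree $O(t)$ and is at most exponentially large on that subinterval. Chebyshev's bound for the growth of a polynomial outside an interval makes it at most exponentially large on all of $K$. Since $\chi$ has no roots in $K$, the functions $t^{-1}\log|R_t|$ are uniformly bounded above there.

The reverse Fatou lemma now applies. Together with (11) and (12), it gives

$$
\log\prod_ir_i^{\,n_i}\le\limsup_{t\to\infty}\frac1t\int\log|R_t|\,d\omega\le\log\rho .\qquad\square
$$

For a single-use set-up, $N_j=2^{j-1}$ for $j\ge1$, and (10) gives $r_0r_1\cdots r_s=\rho_s$. This completes the proof of Theorem 1.

**Remark 1.** Take a single-use set-up with $s=1$ and $d\ge3$. With budget $(0,1)$, the bound is $r_1=\rho_{\mathrm m}$. The method of [1] can be run within this budget, because
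$$Y_1(Qx-q)=\delta^{-1}x-Y_1(\delta^{-1}x+q).$$
So it is optimal in this sense, even against time-varying schemes with matrix coefficients. As written in [1], the method also evaluates a gradient at each step. For that budget the optimum is $\rho_1=\rho_{\min}\rho_{\mathrm m}$. $\Diamond$

### 5.2 Nonlinear iterations

Preconditioned conjugate gradients terminates in at most $d$ steps, so no positive asymptotic bound can cover nonlinear iterations in a fixed dimension. When the dimension may grow with the number of calls, the same obstruction applies.

**Theorem 7.** *Fix the counts $n_{ji}$ and integers $T_0,\dots,T_s\ge0$. There is a number $d_0$, depending only on these integers, for which the following holds when $d\ge d_0$. Take any admissible set-up with these counts. Take any deterministic algorithm that receives $q$, makes at most $T_i$ adaptively chosen calls to each $Y_i$, and returns a vector $x$. Then there are $Q\in\mathcal M_d$ and a unit vector $q$ such that*

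$$
\|\nabla f(x)\|\ge\rho_{\min}\prod_{i=0}^sr_i^{\,T_i}.
$$

*Proof.* See Appendix A. $\square$

For a single-use set-up and $T_i=T$, the bound is $\rho_{\min}\rho_s^T$. Chebyshev iteration with the preconditioner $W$ of Section 3 achieves $\|\nabla f(x)\|\le2\rho_s^T\|q\|$ with these calls. The bound is therefore sharp within the factor $2/\rho_{\min}$.

### 5.3 Programs with matrix products

Consider a straight-line program that starts from $Q$ and constant matrices and forms sums, products, transposes, and inverses. Every inverted matrix must be positive definite with condition number at most $\kappa_{\mathrm m}$ for all $Q\in\mathcal M_d$. Intermediate results may be reused freely.

Follow a path in the program from $Q$ to the output. Let $h$ count its inversions, and let $p$ count its sums and products in which both operands are computed from $Q$. The *weight* of the program is the largest value of $2^p\nu^h$ over all paths, or zero if there is no path.

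**Corollary 8.** *Suppose that such a program contains at most $d/(2\sqrt\kappa)$ inversions, and that its output satisfies $\|I-QX\|\le\varepsilon<1$ on $\mathcal M_d$. Then its weight is at least*

$$
\frac{1-\varepsilon}{1+\varepsilon}\sqrt\kappa-1 .
$$

*Proof.* Discard all operations that do not contribute to the output. We may assume that the weight $w$ is less than $\sqrt\kappa$.

Expand the argument of each inversion, and the output, into an expression in $Q$, constants, and earlier inverses. Transposes can be moved onto the constants, since all the $Y_i$ are symmetric. This gives an admissible set-up and a routine $X$. The order of a matrix is the number of paths leading to it from $Q$, which is at most $w$. Hence $2\sum_{j\ge1}N_j<d$.

Put $\eta(\rho)=(1-\rho)/(1+\rho)$. This function is decreasing and satisfies

$$
\eta(\rho\rho')\le\eta(\rho)+\eta(\rho'),\qquad 
\eta(\Gamma(\rho))\le\nu\,\eta(\rho),\qquad 
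\eta(\rho_{\min})=\kappa^{-1/2}.
$$

Induction through the program gives $\eta(\prod_ir_i^{n_i})\le w/\sqrt\kappa$, where $n_i$ counts the calls of $X$ to $Y_i$. The first part of Theorem 6 then gives $\eta(\varepsilon)\le(1+w)/\sqrt\kappa$. $\square$

**Remark 2.** Neither base in $2^p\nu^h$ can be reduced.

The stage $Q_j=Q_{j-1}((\mu_{j-1}+\ell_{j-1})I-Q_{j-1})$ of [8] obeys the first formula in (3) with $\nu=1$. Accumulating the factors gives $\varepsilon\le1/3$ with weight at most $2\sqrt\kappa$ and no inversions.

At the other extreme, let $\kappa$ be a power of $\kappa_{\mathrm m}\ge4$, and take $c_j=0$ in Section 3. Each stage then divides the condition number by $\kappa_{\mathrm m}$, and the product of the $Y_j$ is $Q^{-1}$. The weight is again at most $2\sqrt\kappa$. $\Diamond$

### 5.4 Solvers for unsymmetric matrices

Lemma 5 uses the fact that the inverted matrices have real, positive spectra. Without this assumption we retain the exact answer for one inversion, and the correct powers of $\kappa$ and $\kappa_{\mathrm m}$ for any fixed number of inversions.

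**Proposition 9.** *In the limited-solver problem, let $d\ge2^{s+1}-1$. Require only that each $\Psi_j$ be invertible with $\|\Psi_j\|\|\Psi_j^{-1}\|\le\kappa_{\mathrm m}$ on $\mathcal M_d$, and allow $Y_j^{\mathsf T}$ in place of $Y_j$ in any call. Then every rate is at least*

$$
1-C_s\sqrt{\kappa_{\mathrm m}^s/\kappa},
$$

*where $C_s$ depends only on $s$. For $s=1$, the optimal rate is still $\rho_1$.*

*Proof.* See Appendix B. $\square$

## 6 Epilogue

The bound of [1] comes from one gain margin problem, posed on the spectrum of the Hessian. A solver of limited range introduces a second one, posed on the interval of eigenvalues that it can handle. Together they give the recursion (2) and the lower bounds for general patterns of use.

The results assume exact arithmetic, a set-up whose coefficients do not depend on the data, and a solver that returns inverses rather than triangular factors. We make no claim about the floating-point behavior of the nested method, or about randomized nonlinear iterations. The exact optimum for unsymmetric solvers with $s\ge2$ remains open.

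## Appendix A: Proof of Theorem 7

We replace the scalar $\lambda$ in (7) by an unknown matrix and reveal that matrix gradually, following Nemirovsky [13]. The first step makes the matrix coefficients of the set-up act as scalars on the hidden subspace. It uses an argument of Knill, Laflamme, and Viola [14].

Put

$$
N=\sum_{i=0}^sT_iN_i,\quad k=(N+2)^2,\quad D=\sum_{j=0}^sN_j^2,\quad n=(k-1)(D+1)+1,
$$

and take $d_0=2\sum_{j=1}^sN_j+(2D+1)n$. Let $Q_*$ and $\mathcal V$ be as in Lemma 4. Let $A_j,B_j,C_j$ represent $Y_j$ in (5).

**Step 1: a subspace on which the coefficients are scalars.** The matrices $A_0,\dots,A_s$ have $D$ blocks of size $d\times d$ in total. Since $\dim\mathcal V\ge(2D+1)n$, we can successively choose orthonormal vectors $u_1,\dots,u_n\in\mathcal V$ such that $u_a^{\mathsf T}Mu_b=0$ for every block $M$ and all $a\ne b$.

Tverberg's theorem [15] states that any $(k-1)(D+1)+1$ points of $\mathbb R^D$ can be divided into $k$ groups whose convex hulls have a common point. Apply it to the points $(u_a^{\mathsf T}Mu_a)_M$. For each group, form the vector $\sum_a\sqrt{t_a}\,u_a$, where the $t_a$ are the convex weights that give the common point.

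These vectors are the orthonormal columns of a $d\times k$ matrix $V$, and $V^{\mathsf T}MV$ is a multiple of $I_k$ for every block $M$. Thus, with $\mathbf V_j=I_{N_j}\otimes V$,

$$
\mathbf V_j^{\mathsf T}A_j\mathbf V_j=\widehat A_j\otimes I_k .
$$

Take $v=Ve_1$ in (7). Then $\chi_{Y_j}(\lambda)=\det(I-(\lambda-\ell)\widehat A_j)$, and (11) holds for these polynomials.

For $\Lambda\in\mathcal M_k$, consider the instance

$$
Q=Q_*+V(\Lambda-\ell I)V^{\mathsf T}\in\mathcal M_d,\qquad q=v .
$$

By (5),

$$
Y_j(Q)a=Y_j(Q_*)a+C_j\mathbf V_j\,G_j(\Lambda)\,\mathbf V_j^{\mathsf T}B_ja,\qquad 
G_j(\lambda)=(\lambda-\ell)\bigl(I-(\lambda-\ell)\widehat A_j\bigr)^{-1}.
$$

Here $G_j(\Lambda)$ is the block matrix obtained by evaluating each entry of $G_j$ at $\Lambda$. To answer a call to $Y_j$, it therefore suffices to supply $G_j(\Lambda)b$ for a known tuple $b$ of $N_j$ vectors in $\mathbb R^k$. Each entry of $\chi_{Y_j}G_j$ is a polynomial of degree at most $N_j$.

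**Step 2: the spectrum.** Let $\chi=\prod_i\chi_{Y_i}^{T_i}$. Consider the best uniform approximation $\phi_*$ to $1$ on $K$ from the real space

$$
\mathcal L=\{\lambda\pi/\chi:\ \deg\pi\le N\},\qquad\dim\mathcal L=N+1 .
$$

By (11) and (12), its error $\varepsilon$ is at least $\rho_{\min}\prod_ir_i^{T_i}$.

The characterization theorem for best uniform approximation [16] supplies a probability measure $\tau$ on at most $N+2$ points of $K$ with two properties: $|1-\phi_*|=\varepsilon$ on its support, and $1-\phi_*$ is orthogonal to $\mathcal L$ in $L^2(\tau)$. Hence

$$
\int(1-\phi)^2\,d\tau\ge\varepsilon^2\qquad\text{for all }\phi\in\mathcal L.\tag{13}
$$

List $N+2$ points of $K$ that carry $\tau$, allowing zero weights. Let $\Lambda_0$ be the diagonal matrix of these points, and let $\xi$ be the unit vector of square roots of their weights. Let $H$ be the orthogonal sum of $N+2$ copies of $\mathbb R^{N+2}$, numbered from zero. Let $\widetilde\Lambda$ act as $\Lambda_0$ on each copy. Note that $\dim H=k$.

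**Step 3: answering the calls.** We build an isometry $U$ from a growing subspace of $\mathbb R^k$ into $H$. Its range always lies in the copies used so far. Initially, $U$ sends $e_1$ to $\xi$ in copy zero.

When a tuple $b$ is presented, process its vectors in turn. If a vector lies outside the domain of $U$, normalize its component orthogonal to that domain, and send this unit vector to $\xi$ in an unused copy.

Next compute $G_j(\widetilde\Lambda)Ub$, where $U$ acts on each member of the tuple. The resulting vectors lie in the used copies. Extend $U$ isometrically, just enough for its range to contain them. This is possible because $\dim H=k$. Return their preimages as the answer.

When the algorithm outputs $x$, bring $V^{\mathsf T}x$ into the domain of $U$ in the same way as a presented vector. At most $N+2$ copies are used in all. Extend $U$ to an orthogonal map from $\mathbb R^k$ onto $H$, and set $\Lambda=U^{-1}\widetilde\Lambda U$. All the answers are correct for this $\Lambda$, so the algorithm returns $x$ on the corresponding instance.

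**Step 4: the residual.** Before the final extension, the range of $U$ is spanned by the vectors $\xi$ in the used copies and by the images of the answers. By induction on the calls, the component in copy zero of each vector in this range has the form $(\pi/\chi')(\Lambda_0)\xi$. Here $\chi'$ is the product of the characteristic polynomials of the calls made so far, and $\deg\pi$ is at most the sum of their orders.

In particular, the component of $UV^{\mathsf T}x$ in copy zero is $(\pi/\chi)(\Lambda_0)\xi$ for some $\pi$ of degree at most $N$. Since $V^{\mathsf T}Q=\Lambda V^{\mathsf T}$, inequality (13) gives

$$
\|Qx-q\|^2\ge\|\Lambda V^{\mathsf T}x-e_1\|^2\ge\int(1-\lambda\pi/\chi)^2\,d\tau\ge\varepsilon^2 .\qquad\square
$$

## Appendix B: Proof of Proposition 9

Lemmas 3 and 4 use only the invertibility of the $\Psi_j$. Transposing (5) gives a representation of the same form with the same determinant, so calls to $Y_j^{\mathsf T}$ change nothing. The proof of Theorem 6 shows that the rate is at least $\prod_{j=0}^s\varrho(Y_j)$. After scaling, the singular values of $\Psi_j(\lambda)$ lie in $[1,\kappa_{\mathrm m}]$ for all $\lambda\in K$.

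Suppose that the roots of $\chi_{Y_0},\dots,\chi_{Y_{j-1}}$ have distance at least $\epsilon$ from $K$, where $\epsilon\le\ell-\mu$. Write $\chi=\chi_{\Psi_j}$ and $N=N_j$. Fix $\lambda_0\in K$ and substitute $\lambda=\lambda_0+\epsilon z$. For $|z|\le1/2$,

$$
2^{-N}\le|\chi(\lambda)/\chi(\lambda_0)|\le2^N .
$$

At least one of the intervals $[0,1/2]$ and $[-1/2,0]$ is mapped into $K$. On that interval, the matrix polynomial $\chi\Psi_j/\chi(\lambda_0)$ has norm at most $2^N\kappa_{\mathrm m}$, and its degree is at most $N$.

Lagrange interpolation then gives $\|\Psi_j(\lambda)\|\le c_N\kappa_{\mathrm m}$ on the disc $|z|\le1/2$, where $c_N\ge1$ depends only on $N$. By Schwarz's lemma,

$$
\|\Psi_j(\lambda)-\Psi_j(\lambda_0)\|\le4c_N\kappa_{\mathrm m}|z| .
$$

Thus $\Psi_j(\lambda)$ is invertible for $|z|<1/(4c_N\kappa_{\mathrm m})$. By (6), the roots of $\chi_{Y_j}$ have distance at least $\epsilon/(4c_N\kappa_{\mathrm m})$ from $K$.

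Start this induction with $\epsilon=\ell-\mu$. All $2^s$ roots of $\chi_{Y_0},\dots,\chi_{Y_s}$, counted with those at infinity, then have distance at least $(\ell-\mu)/(C\kappa_{\mathrm m}^s)$ from $K$, where $C\ge1$ depends only on $s$. Each root $p$ satisfies

$$
|\theta(p)|^2\ge\frac{\kappa}{2C\kappa_{\mathrm m}^s},\qquad |\Phi(p)|\ge1-\frac2{|\theta(p)|}.
$$

Multiplying over the roots proves the first assertion, with $C_s=2^{s+1}\sqrt{2C}$.

For $s=1$, the matrix $\Psi_1(\ell)-\Psi_1(\mu)$ has rank at most one. Interlacing of singular values gives

$$
\frac{|\det\Psi_1(\ell)|}{|\det\Psi_1(\mu)|}\le\|\Psi_1(\ell)\|\,\|\Psi_1(\mu)^{-1}\|\le\kappa_{\mathrm m}.
$$

The polynomial $\chi_{Y_1}$ is a multiple of $\det\Psi_1$ and has degree at most one. Its root $p$ is real or infinite and lies outside $K$. The last inequality therefore says that $\theta(p)\ge\sqrt{\kappa/\kappa_{\mathrm m}}$. Hence $\varrho(Y_1)\ge\rho_{\mathrm m}$, and the rate is at least $\rho_{\min}\rho_{\mathrm m}=\rho_1$. Proposition 2 attains it. $\square$

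## References

[1] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[2] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.

[3] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[4] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

[5] S. M. Rump, "Inversion of extremely ill-conditioned matrices in floating-point," *Japan J. Indust. Appl. Math.*, vol. 26, 2009.

[6] T. Ogita and S. Oishi, "Accurate and robust inverse Cholesky factorization," *Nonlinear Theory and Its Applications, IEICE*, vol. 3, 2012.

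[7] T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa, "Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices," *SIAM J. Sci. Comput.*, vol. 42, 2020.

[8] V. Pan and R. Schreiber, "An improved Newton iteration for the generalized inverse of a matrix, with applications," *SIAM J. Sci. Stat. Comput.*, vol. 12, 1991.

[9] N. Amsel, D. Persson, C. Musco, and R. M. Gower, "The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm," arXiv:2505.16932, 2025.

[10] A. Borodin and I. Munro, *The Computational Complexity of Algebraic and Numeric Problems*. American Elsevier, 1975.

[11] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[12] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[13] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

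[14] E. Knill, R. Laflamme, and L. Viola, "Theory of quantum error correction for general noise," *Phys. Rev. Lett.*, vol. 84, 2000.

[15] H. Tverberg, "A generalization of Radon's theorem," *J. London Math. Soc.*, vol. 41, 1966.

[16] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.
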